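# The Price of Batching in Reinforcement Learning with Multi-Step Reward Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular MDPs with $S$ states and horizon $H$ in which the agent sees the realized rewards of the next $\ell$ steps before each action. Adaptive batching policies (ABPs) make planning tractable by reading this information in disjoint batches and finishing each batch before reading the next. We ask how much of the unrestricted optimal value they lose, and whether the loss comes from batching itself or from having to finish each batch. We first show that the best ABP retains exactly a $1/\ell$ fraction of the optimum in the worst case. We then allow the agent to discard a batch early, and call the resulting strategies preemptive batching policies (PBPs). They still hold one batch at a time and admit tractable Bellman equations. Yet they always retain an $\Omega(1/\log(SH))$ fraction of the optimum, for any lookahead range and any number of actions, and this rate is tight. In particular, the optimal reward lookahead policy can be approximated within a logarithmic factor in time polynomial in all parameters, including $\ell$.

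## 1 Introduction

In many reinforcement learning (RL) problems, rewards are announced before they can be collected. Energy prices are published ahead of delivery, and ride requests arrive ahead of pickup. An agent that sees the next $\ell$ steps of rewards can steer toward the good ones, which may increase its value by a large factor [2]. Planning with this information is difficult because consecutive windows overlap. The agent's state already depends on most of the rewards in its window, so the Bellman equations must keep track of the entire window.

Merlis [1] avoids the overlap with adaptive batching policies. An ABP chooses a batch length according to its state, reads the lookahead for that many steps, and reads nothing more until they have been played. The best ABP can be computed and learned efficiently. However, the guarantees in [1] are relative to the best ABP. They do not say how close it is to the best lookahead policy, and [1] leaves open whether any polynomial-time planner has a provable approximation guarantee.

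We observe that ABPs combine two restrictions: they hold only one batch at a time, and they must finish it. Only the first is needed for dynamic programming. This raises the question we study: *what is gained by allowing the agent to abandon a batch?*

For reward lookahead, the gain is exponential. We measure a policy class by the worst-case ratio between the optimal lookahead value and the best value in the class.

- For ABPs the ratio is exactly $\ell$, and it is of order $\ell$ even when $S,H\le2\ell$ (Claim 1).
- For policies that may abandon a batch, the ratio is $\Theta(\log(SH))$ (Theorems 1 and 2).
- A policy with the logarithmic guarantee can be computed in polynomial time (Proposition 2). There is no additive error, so the guarantee remains meaningful when rewards are exponentially rare.

With deterministic transitions, the guarantee improves by a $\log\log$ factor (Theorem 3). All our results concern planning with a known model. Transitions may be stochastic, but their outcomes are not foreseen.

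### 1.1 Related Work

The closest work is [1], which introduced ABPs and showed that fixed batching and backward-induced model predictive control (MPC) can be very suboptimal. Its lookahead reveals both rewards and transitions. For deterministic transitions, which include both of its counterexamples, our results apply directly to its model.

We use the reward lookahead model of Merlis, Baudry and Perchet [2]. They prove that ignoring the lookahead loses a factor of at most $\min\{SAH,(H-\ell+1)A^\ell\}$, where $A$ is the number of actions. To our knowledge, this was the best multiplicative guarantee for a polynomial-time planner with general $\ell$. One-step lookahead admits efficient planning and learning [3]. For multi-step transition lookahead in discounted MDPs, exact planning is NP-hard [4], and the additive approximation scheme of [5] takes time exponential in $\ell$. Lu et al. [6] study fixed blocks of transition predictions, with state feedback inside each block, and bound the additive gap to an offline oracle. In both [1] and [6], information is refreshed only when a block ends.

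Our analysis borrows several ideas. Charging each reward an opportunity cost follows the threshold argument for prophet inequalities [7], although our benchmark is the best online policy, as in [8]. Treating large rewards separately and applying concentration to the rest resembles the core–tail decomposition in mechanism design [9, 10]. Conditioning on all future rewards is in the spirit of information relaxation [11]. We also use concentration for self-bounding functions [12, 13] and the importance sampling method of Karp, Luby and Madras [14].

## 2 Setting

We consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, transition kernels $P_h$ and a fixed initial state $s_1$. We write $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$.

The rewards of step $t$ form a random *table* $W_t\in[0,1]^{S\times A}$, and the agent collects $R_t=W_t(s_t,a_t)$. The tables are independent of each other and of the transition noise. Entries within a table may be arbitrarily correlated. We set $W_t=0$ for $t>H$ and denote the sequence of all tables by $W$. For integers $b\le c$, we write $[b,c)=\{b,\dots,c-1\}$.

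**Lookahead information.** Fix $1\le\ell\le H$. Before acting at step $h$, the agent has seen $W_1,\dots,W_{h+\ell-1}$. In [1], entries at unreachable states are hidden. Hiding them can only lower our benchmark, and the policies we compute never use them.

### 2.1 Lookahead Policies

A lookahead policy chooses $a_h$ as a function of $s_1,\dots,s_h$ and the tables seen so far. Its value is $\mathbb E\sum_tR_t$, and $V^*$ denotes the optimal value. Randomization does not increase $V^*$, so we consider deterministic policies. Under every lookahead policy,

$$s_h\text{ is independent of }W_{h+\ell-1}.\tag{1}$$

An ABP that starts a batch at step $h$ chooses a length $B$, reads the next $B$ tables, and plays $B$ steps using them. The optimal ABP values satisfy $V^{\rm A}_{H+1}=0$ and

$$V^{\rm A}_h(s)=\max_{1\le B\le\min\{\ell,H-h+1\}}\mathbb E\left[\max_\phi\mathbb E^\phi\Big[\sum_{t=h}^{h+B-1}R_t+V^{\rm A}_{h+B}(s_{h+B})\,\Big|\,s_h=s,W\Big]\right],\tag{2}$$

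where $\phi$ ranges over deterministic Markov policies. This is the equation of [1], with an additional inner expectation over the unforeseen transitions. We write $V^{\rm A}=V^{\rm A}_1(s_1)$.

**Claim 1.** *In every environment, $V^{\rm A}\ge V^*/\ell$. Conversely, for all $\ell\ge2$, $n\ge1$ and $\epsilon>0$, there is an environment with deterministic transitions, $A=2$, $S=\ell+1$ and $H=(n+1)\ell-1$ in which $V^{\rm A}/V^*\le(1+1/n+\epsilon)/\ell$.*

In the example, the agent waits at the entrance of a corridor whose far end occasionally holds a reward. Only the newest table tells it whether to enter now. A lookahead policy checks this table at every step, while an ABP can check it only once every $\ell$ steps.

Replanning at every step does not solve the problem. An MPC agent maximizes the foreseen rewards plus a terminal value at the end of the window, and plays the first action of its plan. In the counterexample of [1], a better choice of terminal values makes MPC optimal. In general, no good choice exists.

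**Claim 2.** *For every $n\ge2$, there is an environment with deterministic transitions, $S=A=n+1$, $H=3$ and $\ell=2$ in which an ABP has value $1$, while MPC has value $2/n$ for every choice of terminal values.*

Both claims are proved in Appendix F.

## 3 Preemptive Batching Policies (PBPs)

In the corridor example, an ABP learns immediately that its batch is useless, but it must still wait for the batch to end. We remove this obligation.

A PBP has a *memory* of one of two forms. It is either empty, with a pointer $b$ to the first unread table, or it holds one batch $(b,c,(W_t)_{t\in[b,c)})$. Every decision is a function of the step, the current state and the memory.

> **Algorithm 1: Preemptive batching**
>
> Start with $h=1$ and an empty memory with pointer $b=1$. While $h\le H$, choose one of the following:
>
> 1. **Request** (if the memory is empty): pick $c$ with $b<c\le h+\ell$ and load the tables in $[b,c)$.
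> 2. **Discard** (if a batch $[b,c)$ is held): empty the memory and set the pointer to $c$.
> 3. **Play**: pick $a_h$, collect $R_h$, move to $s_{h+1}$ and increase $h$ by one.

The optimal ABP is a PBP that requests $[h,h+B)$ at step $h$ and discards it at step $h+B$.

Discarding a batch early biases its remaining rewards, since the decision depended on them. We handle this by giving those rewards up in the objective. We say that $R_h$ is *credited* if $h$ belongs to the batch held when $a_h$ is played. Let $U^*$ be the largest expected credited reward of a PBP. Rewards are nonnegative, so the value of a PBP is at least its expected credited reward. All rewards of an ABP are credited, and hence

$$V^{\rm A}\le U^*\le V^*.$$

### 3.1 Optimal Planning

Let $U_h(s,b)$ be the optimal future credited reward with an empty memory and pointer $b\le h+\ell$. Let $Y_h(s;b,c)$ be the corresponding value when the batch $[b,c)$ is held. The former is a number, while the latter is a function of the tables in the batch.

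**Proposition 1.** *It holds that $U^*=U_1(s_1,1)$, where $U_{H+1}=Y_{H+1}=0$ and*

$$U_h(s,b)=\max\Big\{\max_aP_hU_{h+1}(\cdot,b)(s,a),\ \max_{b<c\le h+\ell}\mathbb E\,Y_h(s;b,c)\Big\},\tag{3}$$

$$Y_h(s;b,c)=\max\Big\{U_h(s,c),\ \max_a\big[\mathbb 1\{b\le h<c\}W_h(s,a)+P_hY_{h+1}(\cdot;b,c)(s,a)\big]\Big\}.\tag{4}$$

*The second option in (3) is absent when $b=h+\ell$. Choosing a maximizing option at every decision attains $U^*$.*

**Efficient computation.** There are $O(SH^2)$ numbers $U_h(s,b)$. Given these numbers and a realized batch, (4) is ordinary backward induction. It remains to estimate the expectations in (3). Plain sampling gives an additive error, which may exceed the whole value when rewards are rare, so we use importance sampling.

We assume that the kernels and the mean rewards are known. We also assume that each $W_t$ can be sampled both from its law and from its law reweighted in proportion to any one entry with positive mean. This holds, for example, if each table has an explicitly listed finite support, or if its entries are independent with explicitly listed finite supports.

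**Proposition 2.** *For any $\epsilon,\delta\in(0,1)$, one can compute a PBP whose value is at least $(1-\epsilon)U^*$ with probability at least $1-\delta$. Computing and executing it takes $\mathrm{poly}(S,A,H,1/\epsilon,\ln(1/\delta))$ samples and arithmetic operations.*

The proofs are in Appendix A.

## 4 Competing with the Optimal Lookahead Policy

An unrestricted policy can pursue rewards from $\ell$ tables at once and revise its plan whenever a new table appears. A PBP must give up all the rewards it has read in order to read one more table. Our main result is that this costs only a logarithmic factor.

**Theorem 1.** *For every environment and every $\ell$,*

$$U^*\ge\frac{V^*}{\min\{\ell,\ 220\ln(3SH)\}}.$$

Together with Proposition 2, this gives a randomized polynomial-time $O(\log(SH))$-approximation to the optimal lookahead policy. We did not optimize the constant. The proof is in Appendix B, and we outline it here.

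We follow the trajectory of an arbitrary lookahead policy and track the value that a PBP would have there if only the newest and future tables were unread. We call the expected drop of this value in one step the *rent*. The total expected rent is at most $U^*$. For each table, we imagine a bidder who waits for that table's reward, pays the rent at every step, and may quit at any time. By (1) and the Bellman equations, the bidders' total expected profit is at most $U^*$. It remains to bound the rewards that are absorbed by the rent. Since $\ell$ bidders may be waiting at once, the immediate bound is $\ell U^*$.

To improve it, we use the fact that a batch pays the rent only once, however many tables it contains. Hence the combined gain of the bidders in a *fresh* batch has a small mean. The main difficulty is that the tables in the window are not fresh, since the policy used them to reach its state. We address this with a concentration bound that holds for all states simultaneously and costs an additive $\ln(SH)$.

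The argument has to be applied at $O(\log H)$ scales of a table's age, where age is measured by accumulated rent. A separate union bound for each scale would give a squared logarithm. Instead, we treat all scales in one concentration bound. This is possible because the relevant batches are nested, so they are described by a monotone sequence with only $\mathrm{poly}(H)$ possible values.

**Tightness.** The logarithm is necessary, even if uncredited rewards are counted.

**Theorem 2.** *For every $m\ge1$, there is an environment with $S,A,H\le2^{O(m)}$ and a lookahead range $\ell$ for which $V^*=1$, while every PBP has value at most $10/m$.*

The environment asks the agent about tables of $m$ very different ages, and disjoint batches can cover only an $O(1/m)$ fraction of the questions (Appendix C).

**Deterministic transitions.** In this case, the guarantee is slightly better.

**Theorem 3.** *Let $N=16SH$. If the transitions are deterministic, then $V^*\le8\frac{\ln N}{\ln\ln N}U^*$. Conversely, there are such environments with arbitrarily large $N$ and $V^*/U^*=\Omega(\ln N/\ln\ln N)$.*

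The proof is in Appendix D. Unlike Theorem 2, this lower bound concerns only the credited value.

## 5 Conclusions and Future Work

We determined the worst-case price of batching under reward lookahead. It is $\ell$ when each batch must be finished, and logarithmic in the size of the environment when batches can be abandoned. Allowing abandonment preserves tractable dynamic programming.

Several questions remain. Theorem 2 limits a policy class and does not rule out a polynomial-time constant-factor approximation by other means. Our proof also does not cover foreseen random transitions: an agent can forfeit a discarded reward, but it must still undergo a discarded transition. Finally, it would be interesting to learn PBPs in unknown environments. By Theorem 1, a regret bound relative to $U^*$ would also give a guarantee relative to the unrestricted optimum.

---

# Appendix

## A Planning

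**Proof of Proposition 1.** No decision of a PBP depends on an unread table. Hence, given its past states, decisions and batches, the unread tables have their original product law. The triple (step, state, memory) is therefore a controlled Markov process, and the credited reward is a function of this triple and the decision.

An episode contains $H$ plays, fewer than $2H$ requests and fewer than $2H$ discards, so it has at most $5H$ decisions. Equations (3) and (4) are the backward induction equations of this finite-horizon process. They can be solved in decreasing order of $b$ and, for each $b$, in decreasing order of $h$. ∎

**Proof of Proposition 2.** Let $\zeta=\epsilon/(20H^2)$. We compute estimates $\hat U(\cdot,b)$ in decreasing order of $b$.

Fix $(h,s,b,c)$ and condition on the earlier estimates. Let $y(w)$ be the value of $Y_h(s;b,c)$ given by (4) when $W=w$ and $\hat U(\cdot,c)$ replaces $U(\cdot,c)$. This is the maximum, over policies and discarding times, of the expected credited reward plus the estimated value at discarding.

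Let $q_t(s')$ be the largest probability of reaching $s'$ at step $t$ from $(h,s)$, which is computable by backward induction. Following the reachability bound of [2], define

$$G(w)=y(0)+\sum_{\substack{t\in[b,c)\\h\le t\le H}}\ \sum_{s',a}q_t(s')\,w_t(s',a).$$

Then $y\le G$. Moreover, each summand of $G$ is at most $y$, because rewards are nonnegative and the agent can head for the corresponding entry. Thus $y/G\in[1/(1+SAH),1]$ whenever $G>0$.

The mean $\mathbb EG(W)$ is known. If it is zero, then $\mathbb Ey(W)=0$. Otherwise,

$$\mathbb Ey(W)=\mathbb EG(W)\cdot\tilde{\mathbb E}[y/G],$$

where $\tilde{\mathbb E}$ refers to the law of $W$ reweighted by $G$. This law is a mixture, with known weights, of the original law and laws reweighted by a single entry, so we can sample it. By Chernoff's bound, $O(SAH\zeta^{-2}\ln(2SH/\delta))$ fresh samples per tuple estimate all $O(SH^3)$ expectations within a factor $e^{\pm\zeta}$, with probability at least $1-\delta$. We substitute these estimates into (3).

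Maxima, expectations and the addition of nonnegative rewards all preserve multiplicative error bounds. Each of the at most $2H$ pointer values contributes one factor $e^{\pm\zeta}$. Hence the value of every option in (3) and (4) is estimated within $e^{\pm2H\zeta}$, for every realized batch.

The greedy policy therefore always chooses an option worth at least $e^{-4H\zeta}$ times the best one. By induction over the at most $5H$ decisions, its expected credited reward is at least $e^{-20H^2\zeta}U^*\ge(1-\epsilon)U^*$. ∎

## B Proof of Theorem 1

### B.1 Rents

Fix a deterministic policy. Let $\mathcal F_h=\sigma(W,s_1,\dots,s_h)$ and $\mathbb E_h=\mathbb E[\cdot\mid\mathcal F_h]$. The action $a_h$ is $\mathcal F_h$-measurable, and given $\mathcal F_h$, the next state has law $P_h(\cdot\mid s_h,a_h)$. Among the lemmas below, only Lemma 2 uses (1). The others hold even for policies that know all of $W$.

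Equations (3) and (4) have three immediate consequences.

- **(a)** $U_h(s,b)\ge\mathbb EY_h(s;b,c)$ and $Y_h(s;b,c)\ge U_h(s,c)\ge0$. In particular, $U_h(s,b)$ is nonincreasing in $b$.
- **(b)** For fixed $b$, the process $U_k(s_k,b)$ is a supermartingale in $k$.
- **(c)** For fixed $b,c$, the process $\sum_{t\in[b,c),\,t<k}R_t+Y_k(s_k;b,c)$ is a supermartingale in $k$.

Define $X_h(s)=U_h(s,h+\ell-1)$ and $Z_h(s)=U_h(s,1)$. Abbreviate $X_h=X_h(s_h)$ and $Z_h=Z_h(s_h)$. The *rent*, the *relative rent* and the *clock* are

$$\kappa_h=X_h-\mathbb E_hX_{h+1},\qquad\eta_h=\max\{\kappa_h/Z_h,\ 1/H\},\qquad\theta_h=\sum_{k<h}\eta_k,$$

with $0/0=0$. Both $\kappa_h$ and $\eta_h$ are functions of $(h,s_h,a_h)$ alone.

By (a) and (b), $0\le\kappa_h\le X_h\le Z_h$. Hence $\eta_h\in[1/H,1]$ and $\kappa_h\le\eta_hZ_h\le\kappa_h+Z_h/H$. Since $Z$ is a supermartingale with $Z_1=U^*$,

$$\mathbb E_1\sum_{h=1}^H\kappa_h=X_1\le U^*,\qquad\mathbb E_1\sum_{h=1}^H\eta_hZ_h\le2U^*.\tag{5}$$

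Note that these bounds hold conditionally on $W$.

For $t\in[H]$, define the value of the bidder for table $t$ by

$$M^t_k=R_t\quad(k>t),\qquad M^t_k=\big(\mathbb E_kM^t_{k+1}-\kappa_k\big)^+\quad(k\le t).$$

Its drift $d^t_k=\mathbb E_kM^t_{k+1}-M^t_k$ lies in $[0,\kappa_k]$ and vanishes for $k>t$. For $t>H$, set $M^t=d^t=0$. For $t\ge\ell$, let $\nu(t)=t-\ell+1$ be the step at which $W_t$ becomes visible.

**Lemma 1 (A batch pays the rent once).** *Let $h\le b<h+\ell$ and $C=[b,h+\ell)$. For every stopping time $\sigma$ with $h<\sigma\le H+1$,*

$$\sum_{t\in C}\mathbb E_hM^t_\sigma\le Y_h(s_h;b,h+\ell)-X_h+\mathbb E_h\sum_{k=h}^{\sigma-1}\kappa_k.$$

*Proof.* Write $Y_k=Y_k(s_k;b,h+\ell)$. For $k>h$, (a) gives $Y_k\ge U_k(s_k,h+\ell)\ge X_k$. We show by backward induction that, for $h<k\le H+1$,

$$\sum_{t\in C,\ t\ge k}M^t_k\le Y_k-X_k.$$

This is clear when the left side is zero, which includes the case $k=H+1$. Otherwise, at least one term is positive, and $\kappa_k$ is subtracted in full from that term. Using the induction hypothesis and then (c),

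$$\sum_{t\in C,\,t\ge k}M^t_k\le\sum_{t\in C,\,t\ge k}\mathbb E_kM^t_{k+1}-\kappa_k\le\mathbb 1\{k\in C\}R_k+\mathbb E_k[Y_{k+1}-X_{k+1}]-\kappa_k\le Y_k-X_k.$$

It follows that

$$\sum_{t\in C}M^t_\sigma\le\sum_{t\in C,\,t<\sigma}R_t+Y_\sigma-X_\sigma.$$

The lemma follows by optional stopping, applied to (c) and to the martingale $X_k+\sum_{j=h}^{k-1}\kappa_j$. ∎

**Lemma 2.** *Under every lookahead policy, $\mathbb E\sum_{t\le\ell}R_t\le U^*$ and $\sum_{t=\ell}^H\mathbb EM^t_{\nu(t)+1}\le U^*$. Consequently,*

$$\mathbb E\sum_{t=1}^HR_t\le2U^*+\mathbb E\sum_{t=\ell}^H\sum_{k=\nu(t)}^td^t_k.\tag{6}$$

*Proof.* By (c) and (a), $\mathbb E\sum_{t\le\ell}R_t\le\mathbb EY_1(s_1;1,\ell+1)\le U^*$.

Next, apply Lemma 1 with $h=\nu(t)$, $b=t$ and $\sigma=h+1$:

$$\mathbb EM^t_{h+1}\le\mathbb E\big[Y_h(s_h;t,t+1)-U_h(s_h,t)\big]+\mathbb E\kappa_h.$$

For fixed $s$, the value $Y_h(s;t,t+1)$ depends only on $W_t$, which is independent of $s_h$ by (1). By (a), the first expectation on the right is therefore nonpositive. Summing over $t$ and using (5) proves the second bound.

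Finally, $\mathbb ER_t=\mathbb EM^t_{\nu(t)+1}+\sum_{k=\nu(t)+1}^t\mathbb Ed^t_k$ and all drifts are nonnegative. This gives (6). ∎

### B.2 Averaging over Ages

Let $L=\lceil2\log_2H\rceil$, and define the scales $\rho_i=2^i/H$ for $i=0,\dots,L$. The tables *pending* at step $h$ are

$$\mathcal P_h=\{t:\ell\le t\le H,\ \nu(t)\le h\le t\}.$$

The *age* of $t\in\mathcal P_h$ is $\alpha^t_h=\theta_{h+1}-\theta_{\nu(t)}\in[1/H,H]$. Let $i(h,t)$ be the least $i$ with $\alpha^t_h\le\rho_i$. It is $\mathcal F_h$-measurable and satisfies $\alpha^t_h\le\rho_{i(h,t)}\le2\alpha^t_h$.

For $u\ge0$, let $\tau(u)$ be the first $k\le H$ with $\theta_{k+1}>u$, or $H+1$ if there is none. Since $\theta_{k+1}$ is $\mathcal F_k$-measurable, $\tau(\theta_h+u)$ is a stopping time, and it is at least $h$. Define

$$\sigma_{h,i}=\tau(\theta_h+2\rho_i),\qquad m^t_{h,i}=\mathbb E_h\sum_{k=h}^{\sigma_{h,i}-1}d^t_k,\qquad\Gamma_h=\sum_{t\in\mathcal P_h}\frac{m^t_{h,i(h,t)}}{\rho_{i(h,t)}}.$$

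Thus $\Gamma_h$ averages the drift of each pending table over a future period comparable to its age.

**Lemma 3.** *It holds that $0\le m^t_{h,i}\le\mathbb E_h\sum_{k=h}^{\sigma_{h,i}-1}\kappa_k\le2\rho_iZ_h$.*

*Proof.* The first two inequalities follow from $0\le d^t_k\le\kappa_k$. For the last, $\tau(u)=k$ on the interval $[\theta_k,\theta_{k+1})$, whose length is $\eta_k$. Hence

$$\sum_{k=h}^{\sigma_{h,i}-1}\kappa_k\le\sum_{k=h}^{\sigma_{h,i}-1}\eta_kZ_k\le\int_0^{2\rho_i}Z_{\tau(\theta_h+u)}\,du.$$

By optional stopping, $\mathbb E_hZ_{\tau(\theta_h+u)}\le Z_h$ for each $u$. ∎

**Lemma 4.** *It holds that $\mathbb E\sum_{t=\ell}^H\sum_{k=\nu(t)}^td^t_k\le4\,\mathbb E\sum_{h=1}^H\eta_h\Gamma_h$.*

*Proof.* Fix $t$ and $k$ with $\nu(t)\le k\le t$, and let $\alpha=\alpha^t_k$. Consider the steps $h$ with $\nu(t)\le h\le k$ and $\alpha^t_h\ge\alpha/2$. Their relative rents sum to at least $\alpha/2$, because those of the remaining steps sum to less than $\alpha/2$.

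Each such $h$ satisfies $\rho_{i(h,t)}\le2\alpha$. It also satisfies $\theta_{k+1}-\theta_h\le\alpha\le2\rho_{i(h,t)}$, which means that $k<\sigma_{h,i(h,t)}$. Therefore, on every trajectory,

$$\sum_{h=\nu(t)}^k\frac{\eta_h}{\rho_{i(h,t)}}\mathbb 1\{k<\sigma_{h,i(h,t)}\}\ge\frac14.$$

Multiply by $d^t_k$, sum over $k$ and $t$, and take expectations, conditioning the terms of step $h$ on $\mathcal F_h$. ∎

### B.3 One Concentration Bound for All Scales

For $t\le h+\ell-1$, let $D^t_h(s)=U_h(s,t)-X_h(s)$. This is the gain from moving the pointer back to $t$. By (a), it lies in $[0,Z_h(s)]$ and is nonincreasing in $t$. It vanishes at $t=h+\ell-1$. Define

$$\Delta_{h,i}=\max\{D^t_h(s_h):t\in\mathcal P_h,\ \alpha^t_h\le\rho_i\}.$$

Here and in the next proof, an empty maximum is zero.

**Lemma 5.** *There is a function $\Xi\ge0$ of $W$ alone, with $\mathbb E\Xi\le\ln(1+SH4^L)$, such that almost surely, for all $h$,*

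$$\Gamma_h\le2Z_h(2L+4+\Xi)+4\sum_{i=0}^L\frac{\Delta_{h,i}}{\rho_i}.$$

*Proof.* If $Z_h=0$, then $\Gamma_h=0$ by Lemma 3. We therefore consider only pairs $(h,s)$ with $z=Z_h(s)>0$.

**Step 1: a family of functions of $W$.** Let $\Phi$ be the finite set of deterministic policies that start at $(h,s)$ and choose actions using only the states visited since step $h$.

Run $\phi\in\Phi$ and define $\kappa$, $M$, $d$ and $\sigma_{h,i}$ along its trajectory as above. These definitions involve only steps from $h$ onward. The trajectory, the rents and $\sigma_{h,i}$ do not depend on $W$. Hence $m^t_{h,i}$ depends on $W$ only through $W_t$, and we denote it by $m^t_i(\phi,W_t)$.

A *profile* is a nondecreasing sequence $\mathbf j=(j_0,\dots,j_L)$ in $\{0,\dots,L\}$. There are $\binom{2L+1}{L}\le4^L$ profiles. Given a profile, let

$$C_i=\{t\in[h,h+\ell):D^t_h(s)\le\rho_{j_i}z\}.$$

By the properties of $D$, this is a nonempty deterministic interval $[b_i,h+\ell)$. Define

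$$F_{h,s,\mathbf j}(W)=\max_{\phi\in\Phi}\sum_{t\in[h,h+\ell)}\ \max_{i:\,t\in C_i}\frac{m^t_i(\phi,W_t)}{2\rho_iz}.$$

By Lemma 3, each summand is a function of $W_t$ with values in $[0,1]$. Thus Lemma 7 (Appendix E) applies with $\lambda=1$. Since $e-1\le2$, the variable

$$\Xi=\max_{h,s,\mathbf j}\big(F_{h,s,\mathbf j}-2\,\mathbb EF_{h,s,\mathbf j}\big)^+$$

satisfies $\mathbb E\Xi\le\ln(1+SH4^L)$.

**Step 2: bounding the means.** Fix $i$. Whether $\sigma_{h,i}>h$ is determined by the first action of $\phi$. When it holds, we use $m^t_{h,i}=\mathbb E_hM^t_{\sigma_{h,i}}-M^t_h\le\mathbb E_hM^t_{\sigma_{h,i}}$ together with Lemmas 1 and 3 to get

$$0\le\sum_{t\in C_i}m^t_i(\phi,W_t)\le Y_h(s;b_i,h+\ell)-X_h(s)+2\rho_iz.$$

For all other $\phi$, the sum is zero. So either the display holds for every $\phi$, or the sum is zero for every $\phi$. In both cases, (a) gives

$$\mathbb E\max_\phi\sum_{t\in C_i}m^t_i(\phi,W_t)\le D^{b_i}_h(s)+2\rho_iz\le(\rho_{j_i}+2\rho_i)z.$$

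Bounding the maximum over $i$ in $F_{h,s,\mathbf j}$ by a sum, we obtain

$$\mathbb EF_{h,s,\mathbf j}\le\sum_{i=0}^L\Big(1+\frac{\rho_{j_i}}{2\rho_i}\Big).$$

**Step 3: returning to the actual policy.** Condition on $\mathcal F_h$. With $W$ and the past states fixed, the continuation of the policy is an element of $\Phi$ for the pair $(h,s_h)$.

Let $j_i$ be the least $j$ with $\Delta_{h,i}\le\rho_jZ_h$. It exists because $\Delta_{h,i}\le Z_h$ and $\rho_L\ge1$. Since $\Delta_{h,i}$ is nondecreasing in $i$, these indices form a profile. They satisfy $\rho_{j_i}\le\rho_0+2\Delta_{h,i}/Z_h$. Moreover, every $t\in\mathcal P_h$ belongs to $C_{i(h,t)}$. Hence

$$\frac{\Gamma_h}{2Z_h}\le F_{h,s_h,\mathbf j}(W)\le2(L+1)+\sum_i\frac{\rho_{j_i}}{\rho_i}+\Xi\le2L+4+\frac2{Z_h}\sum_i\frac{\Delta_{h,i}}{\rho_i}+\Xi,$$

where the last step uses $\sum_i\rho_0/\rho_i\le2$. ∎

**Lemma 6.** *For every $i$, it holds that $\mathbb E\sum_{h=1}^H\eta_h\Delta_{h,i}\le\rho_iU^*$.*

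*Proof.* For $n\le k\le H+1$, let $J_{n,k}=D^{n+\ell-1}_k(s_k)\ge0$. Then $J_{n,n}=0$. By (b), the process $J_{n,k}-\sum_{j=n}^{k-1}\kappa_j$ is a supermartingale in $k\ge n$.

Let $\beta(u)$ be the first $n\le H$ with $\theta_n\ge u-\rho_i$, or $H+1$ if there is none. This is a stopping time.

Suppose $u\in[\theta_h,\theta_{h+1})$, so that $\tau(u)=h$. Any $t\in\mathcal P_h$ of age at most $\rho_i$ has $\theta_{\nu(t)}\ge u-\rho_i$, and so $\beta(u)\le\nu(t)\le h$. By monotonicity, $D^t_h(s_h)\le J_{\beta(u),h}$. Therefore,

$$\sum_h\eta_h\Delta_{h,i}\le\int_0^\infty\mathbb 1\{\beta(u)\le\tau(u)\}\,J_{\beta(u),\tau(u)}\,du.$$

By optional stopping, the integrand has expectation at most $\mathbb E\sum_k\kappa_k\mathbb 1\{\beta(u)\le k<\tau(u)\}$. The event in this indicator implies $\theta_k\le u\le\theta_k+\rho_i$. Integrating over $u$ thus gives at most $\rho_i\,\mathbb E\sum_k\kappa_k\le\rho_iU^*$. ∎

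### B.4 Combining the Bounds

Take any lookahead policy. Since $\Xi$ depends only on $W$, (5) gives $\mathbb E[\Xi\sum_h\eta_hZ_h]\le2U^*\,\mathbb E\Xi$. By Lemmas 5 and 6,

$$\mathbb E\sum_h\eta_h\Gamma_h\le4U^*(2L+4+\mathbb E\Xi)+4(L+1)U^*=4U^*(3L+5+\mathbb E\Xi).$$

Substitute this into Lemma 4 and (6). Using $L\le2\log_2H+1$ and $\mathbb E\Xi\le\ln(5SH^5)$, we get

$$V^*\le\big(2+16(3L+5+\mathbb E\Xi)\big)U^*\le(156+16\ln S+219\ln H)\,U^*\le220\ln(3SH)\,U^*.$$

The bound $V^*\le\ell U^*$ follows from Claim 1 and $V^{\rm A}\le U^*$. ∎

## C Proof of Theorem 2

**The environment.** Let $n=2^m$, $T=2nm$, $H=2T$, $\ell=T+1$ and $A=4mH^2$. The states are an initial *hub* and absorbing states $(u,a)\in[2n]\times[A]$.

Let $w_1,\dots,w_{2n}$ be independent uniform symbols in $[A]$. The table at step $t_u=(u-1)m+\ell$ pays $1$ in state $(u,w_u)$. All other rewards are zero. Divide the first $T$ steps into $2n$ rounds of $m$ steps. Then $w_u$ becomes visible at the start of round $u$, and $T<t_u\le H$.

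During the first $n$ rounds, the agent stays at the hub. In round $r>n$, the $i$-th step is a *question* about the symbol $u=r-2^i+1$. If the agent plays $a$ at the hub in a question step $h$, it moves to $(u,a)$ with probability $1/(T-h+1)$. Otherwise, it stays at the hub.

Thus exactly one of the $nm$ questions is graded, and it is chosen uniformly and independently of $W$. Every question concerns a visible symbol, so $V^*=1$.

Fix a PBP and consider its run when it stays at the hub through step $T$. The actual run agrees with this one up to and including the graded answer. Its value is therefore the expected fraction of correct answers in this run. Call a question about $u$ *covered* if $t_u$ belongs to the batch held when it is answered.

**Uncovered questions.** The memory has at most $(H+\ell)^2\le4H^2$ pointer configurations. For each configuration that excludes $t_u$, the prescribed decision is a function of tables independent of $w_u$. By a union bound, a given question is both uncovered and correctly answered with probability at most $4H^2/A=1/m$.

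**Covered questions.** We show that at most $9n$ questions are covered, for every $W$. Rounds with at most one covered question contribute at most $n$ in total. Call the other rounds *crowded*.

Within a round, the indices of the requested symbols decrease, whereas successive batches move forward. Hence all covered questions of a round are covered by the same batch.

Fix a batch that contains at least one symbol. Let $I$ be the interval of symbol indices it contains, and let $u^*=\max I$. The batch can be held only in rounds $r\ge u^*$. It covers the $i$-th question of round $r$ only if $r-2^i+1\le u^*$. So it covers the $i$-th question in at most $2^i$ rounds.

If the batch covers two questions $i<i'$ of one round, then $|I|>2^{i'}-2^i\ge2^{i'-1}$. Thus every question $i$ that it covers in a crowded round has $2^i<2|I|$. The number of such questions is at most

$$\sum_{i:\,2^i<2|I|}2^i\le4|I|.$$

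Batches are disjoint and there are $2n$ symbols, so crowded rounds contribute at most $8n$ questions.

The value of the PBP is therefore at most $1/m+9n/(nm)=10/m$. ∎

## D Proof of Theorem 3

**Upper bound.** Fix a lookahead policy and use the notation of Appendix B. The trajectory is now determined by $W$, so $\kappa_h=X_h-X_{h+1}\ge0$. Unrolling the definition of $M^t$ gives, for $t\ge\ell$,

$$R_t=M^t_{\nu(t)+1}+\min\{R_t,\ X_{\nu(t)+1}-X_{t+1}\}.$$

Let $h_j=\min\{j\ell+1,H+1\}$, and call $[h_j,h_{j+1})$ block $j$. For nonempty blocks $j\ge1$, set $g_j=X_{h_{j-1}}-X_{h_{j+1}}$. On every trajectory, $\sum_jg_j\le2U^*$. Also, $X_{\nu(t)+1}-X_{t+1}\le g_j$ for all $t$ in block $j$. By the first two bounds of Lemma 2,

$$\mathbb E\sum_tR_t\le2U^*+\mathbb E\sum_{j\ge1}\ \sum_{t\in[h_j,h_{j+1})}\min\{R_t,g_j\}.\tag{7}$$

Fix a block $j\ge1$ and states $u,v,v'$. Suppose that $g=X_{h_{j-1}}(u)-X_{h_{j+1}}(v')>0$ and that some path through block $j$ leads from $v$ to $v'$. Let $F_{j,u,v,v'}$ be the maximum, over these paths, of $\sum_t\min\{W_t(s_t,a_t)/g,1\}$. By (2),

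$$g\,\mathbb EF_{j,u,v,v'}\le V^{\rm A}_{h_j}(v)-V^{\rm A}_{h_{j+1}}(v').$$

Along any trajectory, these differences of $V^{\rm A}$ are nonnegative for all blocks $j\ge0$, and they sum to $V^{\rm A}\le U^*$.

For $\lambda>0$, let $\Xi$ be the maximum of $(\lambda F-(e^\lambda-1)\mathbb EF)^+$ over all the functions $F$ just defined. By Lemma 7, $\mathbb E\Xi\le\ln(1+HS^3)$.

The inner sum in (7) is zero if $g_j=0$. Otherwise, it is at most $g_jF_{j,u,v,v'}$, where $(u,v,v')=(s_{h_{j-1}},s_{h_j},s_{h_{j+1}})$. The double sum is therefore at most $\big((e^\lambda-1)U^*+2U^*\Xi\big)/\lambda$, and

$$V^*\le\Big(2+\frac{e^\lambda-1+2\ln(1+HS^3)}{\lambda}\Big)U^*.$$

Take $\lambda=\ln\ln N$. Since $\ln(1+HS^3)\le3\ln N$ and $\ln N/\ln\ln N\ge2$, the factor is at most $8\ln N/\ln\ln N$.

**Lower bound.** Let $A=k\ge2$, $H=2k$ and $\ell=k+1$. The states are the words of length at most $k$ over $[k]$, so $\ln N=\Theta(k\ln k)$. Starting from the empty word, each of the first $k$ actions is appended to the state. Afterward, the state is fixed.

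Let $w_1,\dots,w_k$ be independent and uniform in $[k]$. Step $k+i$ pays $1$ if the $i$-th letter of the state is $w_i$, and there are no other rewards. Since $w_i$ becomes visible at step $i$, we have $V^*=k$.

For a PBP, call $i$ *early* if table $k+i$ is requested before $a_i$ is played. In that case it is requested at step $i$ and is the last table of its batch. For its reward to be credited, this batch must be held until step $k+i$, and in particular when $a_k$ is played. Hence at most one early index is credited.

If $i$ is not early, then $a_i$ is chosen without reading $w_i$. So $\Pr(i\text{ is not early and }a_i=w_i)\le1/k$. Summing over $i$ gives $U^*\le2$, and hence $V^*/U^*\ge k/2=\Omega(\ln N/\ln\ln N)$. ∎

## E An Auxiliary Concentration Result

A nonnegative function $F$ of independent variables is *self-bounding* if there are functions $F^{(t)}$, not depending on the $t$-th variable, such that $0\le F-F^{(t)}\le1$ and $\sum_t(F-F^{(t)})\le F$. By [12, Theorem 6.12], every such function satisfies

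$$\ln\mathbb Ee^{\lambda F}\le(e^\lambda-1)\,\mathbb EF\qquad\text{for all }\lambda>0.$$

We use the following standard consequence (see also [13]).

**Lemma 7.** *Let each of $F_1,\dots,F_n$ have the form $\max_{\phi}\sum_tf_{t,\phi}(W_t)$, where $\phi$ ranges over a finite set and the measurable functions $f_{t,\phi}$ take values in $[0,1]$. Then, for every $\lambda>0$,*

$$\mathbb E\max_{k\le n}\big(\lambda F_k-(e^\lambda-1)\mathbb EF_k\big)^+\le\ln(1+n).$$

*Proof.* For $F$ of this form, let $F^{(t)}$ be the same maximum with the $t$-th summand omitted. If $\phi^*$ attains $F$, then $0\le F-F^{(t)}\le f_{t,\phi^*}(W_t)$. Hence $F$ is self-bounding.

It follows that each $\xi_k=\lambda F_k-(e^\lambda-1)\mathbb EF_k$ satisfies $\mathbb Ee^{\xi_k}\le1$. By Jensen's inequality, $\mathbb E\max_k\xi_k^+\le\ln\mathbb E[1+\sum_ke^{\xi_k}]\le\ln(1+n)$. ∎

## F Limits of ABPs and MPC

**Proof of Claim 1.** Fix a lookahead policy and a step $h$ with $t=h+\ell-1\le H$. Define

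$$g(s,w)=\max_\phi\mathbb E^\phi\big[w(s_t,a_t)+V^{\rm A}_{t+1}(s_{t+1})\mid s_h=s\big].$$

Dropping all rewards but the last in (2) gives $V^{\rm A}_h(s)\ge\mathbb Eg(s,W_t)$. Also, $g(s_h,W_t)\ge\mathbb E_h[R_t+V^{\rm A}_{t+1}(s_{t+1})]$. By (1),

$$\mathbb EV^{\rm A}_h(s_h)\ge\mathbb ER_t+\mathbb EV^{\rm A}_{t+1}(s_{t+1}).$$

Since $s_1$ is fixed, the same inequality holds for $h=1$ and any $t\le\ell$. Chaining these inequalities gives $V^{\rm A}\ge\sum_{t\equiv j\ (\mathrm{mod}\ \ell)}\mathbb ER_t$ for every $j\in[\ell]$. Averaging over $j$ proves the first statement.

For the converse, we use rare rewards and a waiting state, as in [2]. The agent starts at a hub, where it can stay or enter a corridor of $\ell-1$ states. In the corridor it advances one state per step and then reaches an absorbing sink. At each step, the last corridor state holds an independent $\mathrm{Ber}(p)$ reward, shared by both actions. There are no other rewards.

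Entering at step $h\in[n\ell]$ collects the reward of step $h+\ell-1$, which is visible at step $h$. Hence $V^*\ge1-(1-p)^{n\ell}$.

An ABP enters at most once, so entries made without reading the relevant table earn at most $p$ in expectation. It has read that table only if it started a batch of length $\ell$ at the step of entry. At most $n$ such batches fit in the episode, and the last table of each holds a reward with conditional probability $p$. Thus $V^{\rm A}\le(n+1)p$. As $p\to0$, the resulting bound on $V^{\rm A}/V^*$ tends to $(1+1/n)/\ell$. ∎

**Proof of Claim 2.** The states and the actions are $0,\dots,n$, and the agent starts at $0$. States $1,\dots,n$ are absorbing. At state $0$, action $i\ge1$ leads to state $i$. Action $0$ stays at $0$ in step $1$ and leads to state $1$ afterward.

In step $1$, every nonzero action pays $1/n$. In step $3$, one uniformly random state in $[n]$ pays $1$. There are no other rewards.

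An ABP plays action $0$ in a batch of length one. It then reads $W_2$ and $W_3$, moves to the rewarding state, and collects $1$.

Now consider MPC at step $1$. Every two-step plan that starts with action $0$ ends in some state $i\in[n]$. Playing $i$ immediately reaches the same terminal state and earns an extra $1/n$. Hence, whatever its terminal values, MPC commits to a state before seeing $W_3$. Its value is $1/n+1/n=2/n$. ∎
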